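\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round,semicolon]{natbib}

\newcommand{\ci}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\pa}{\mathrm{par}}
\newcommand{\ant}{\mathrm{ant}}
\newcommand{\pst}{\mathrm{pst}}
\newcommand{\Greg}{G^N_{\mathrm{reg}}}
\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}

\title{\bf A short proof of the equivalence of pairwise\\ Markov properties for regression graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:} {\small A missing edge in a regression graph may be read as an independence given the past of the node pair, given its anteriors, given its joint parents, or given the parents of just one of the two nodes. Sadeghi and Wermuth showed, by a cycle of four separately argued implications, that these readings are equivalent for compositional graphoids. We prove their theorem with a single argument. If the independence of a response from some node fails given the parents of the response, we select an extreme such node, and then intersection, composition and contraction show that the independence holds after all. The proof starts from the definitions and applies to each response separately.}

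\section{Introduction}

Regression graphs describe distributions which are generated in steps, first for a set of context variables and then for one single or joint response after another; see \citet{WerSad12}. They go back to the multivariate regression chains of \citet{CoxWer93}; for discrete variables, see \citet{Drton09} and \citet{MarLup11}. A pairwise Markov property attaches one conditional independence to each missing edge of such a graph, and there are several natural choices for the conditioning set.

For undirected graphs, \citet{PearlPaz87} used the intersection property to combine pairwise statements into statements about sets of nodes. With composition added, \citet{SadLau14} extended this to a large class of mixed graphs, conditioning each pair on its anteriors. Short lists of independences which imply all others have also been given for linear models over directed acyclic graphs, see \citet{PearlMesh99}, and, under composition, for graphs with arrows and dashed lines, see \citet{KangTian09} and \citet{JavVal18}.

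\citet{SadWer16} compared four pairwise properties for regression graphs, listed here as $(P1)$ to $(P4)$ in Section 3, and proved that they are equivalent for compositional graphoids. Later accounts, such as \citet{LauSad18} and \citet{JavVal18}, quote this result, and we know of no simpler proof than the original one. That proof runs through the cycle $(P1)\Rightarrow(P2)\Rightarrow(P3)\Rightarrow(P4)\Rightarrow(P1)$. It contains two reverse inductions over the connected components, an auxiliary family of independences given the anteriors of one node, and a distinction between pairs within and between components.

Here, we compare $(P1)$, $(P2)$ and $(P3)$ with $(P4)$ all at once. Two ingredients are taken from \citet{SadWer16}: composition followed by weak union enlarges a conditioning set, as in their step $(P4)\Rightarrow(P1)$, and composition followed by contraction reduces one, as in their step $(P3)\Rightarrow(P4)$. What we add is the choice of an extreme node, which lets the same reduction, preceded by intersection, serve for the past and the anteriors as well. Their two long steps, $(P1)\Rightarrow(P2)$ and $(P2)\Rightarrow(P3)$, are then no longer needed. If the repeated use of a rule counts as one step, the argument has six inference steps in place of eighteen.

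Section 2 contains the definitions and three elementary facts about the graphs. In Section 3, we state and prove the theorem. Section 4 discusses what else can be read off the proof.

\section{Definitions and concepts for regression graphs}

A regression graph, $\Greg$, has a node set $N=\{1,\dots,n\}$ which is split into a response set $u$ and a context set $v$. Two nodes are coupled by at most one edge, and $i\nsim j$ means that $i,j$ are uncoupled. An edge is a dashed line between two responses, a full line between two context nodes, or an arrow $i\leftarrow j$ pointing to a response $i$. In the last case, $j$ belongs to $\pa(i)$, the set of parents of $i$.

Deleting the arrows leaves the connected components $g_1,\dots,g_Q$. These are required to have a valid ordering: each arrow points from a higher to a lower component, and the components in $v$ are higher than those in $u$. A valid ordering of the nodes has $i<j$ whenever $i$ lies in a lower component than $j$. The past, $\pst(i)$, is the union of all components higher than that of $i$.

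A node $k\neq j$ belongs to $\ant(j)$, the set of anteriors of $j$, if there is a path
\[
j\leftarrow\circ\leftarrow\cdots\leftarrow\circ\;\text{---}\;\circ\;\text{---}\cdots\text{---}\;k,
\]
in which either the arrows or the full lines may be absent. If the path has only arrows, $k$ is an ancestor of $j$. Parents are ancestors, and the ancestors of $j$ lie in both $\ant(j)$ and $\pst(j)$.

We use the following three facts.
\begin{itemize}
\item[(a)] \emph{For $i\in u$ and $j\ge i$, the sets $\pst(j)$, $\ant(j)$ and $\pa(j)$ lie in $\pst(i)$.} Indeed, $\pst(i)$ contains $\pst(j)$ and $v$, and an anterior of $j$ is an ancestor of $j$ or a context node.
\item[(b)] \emph{A node of $\pst(i)$ which is coupled to $i$ is a parent of $i$.} Indeed, an edge between two components is an arrow pointing to the lower one.
\item[(c)] \emph{For $\varphi=\pst$ and for $\varphi=\ant$, if $k\in\varphi(j)$ then $\varphi(k)\subseteq\varphi(j)\cup\{j\}$.} For the past, this is clear. As no arrow points to a context node, $\ant(j)\cup\{j\}$ is the set of all nodes reached from $j$ by moving repeatedly to a parent or along a full line, which gives the claim for anteriors; see also \citet{SadLau14}, Lemma 1.
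\end{itemize}

\section{Equivalence of the pairwise Markov properties}

For a distribution $\mathcal P$ of $(X_k)_{k\in N}$, we write $a\ci b\mid c$ when $X_a$ and $X_b$ are independent given $X_c$; this is always true for empty $b$. Juxtaposition of sets denotes their union. The distribution is a compositional graphoid if, for all disjoint $a,b,c,d\subseteq N$, it satisfies
\begin{itemize}
\item[$(i)$] symmetry: $a\ci b\mid c\implies b\ci a\mid c$;
\item[$(ii)$] decomposition: $a\ci bd\mid c\implies a\ci b\mid c$;
\item[$(iii)$] weak union: $a\ci bd\mid c\implies a\ci b\mid dc$;
\item[$(iv)$] contraction: $(a\ci b\mid dc$ and $a\ci d\mid c)\implies a\ci bd\mid c$;
\item[$(v)$] intersection: $(a\ci b\mid dc$ and $a\ci d\mid bc)\implies a\ci bd\mid c$;
\item[$(vi)$] composition: $(a\ci b\mid c$ and $a\ci d\mid c)\implies a\ci bd\mid c$.
\end{itemize}
Only the last two restrict the distribution; see \citet{Dawid79}. We use them in their familiar repeated forms, obtained by adding one node of $b$ at a time: $i\ci b\mid c$ follows by intersection if $i\ci k\mid bc\setminus\{k\}$ for all $k\in b$, and it follows by composition if $i\ci k\mid c$ for all $k\in b$.

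For $\varphi=\pst,\ant,\pa$, let $\varphi(i,j)=(\varphi(i)\cup\varphi(j))\setminus\{i,j\}$. Given a valid ordering, each of the four pairwise Markov properties requires $i\ci j\mid v\setminus\{i,j\}$ for uncoupled context nodes $i,j$. For all uncoupled pairs with $i\in u$ and $i<j$, they require in addition
\begin{align*}
(P1):\quad & i\ci j\mid\pst(i,j), & (P2):\quad & i\ci j\mid\ant(i,j),\\
(P3):\quad & i\ci j\mid\pa(i,j), & (P4):\quad & i\ci j\mid\pa(i).
\end{align*}

\begin{theorem}[\citealp{SadWer16}]\label{thm:1}
For a compositional graphoid $\mathcal P$ and any valid ordering of the nodes of $\Greg$, the properties $(P1)$, $(P2)$, $(P3)$ and $(P4)$ with respect to $\Greg$ are equivalent.
\end{theorem}

A small example shows the idea. Take responses $1,2$, context nodes joined as $3\,\text{---}\,4\,\text{---}\,5$, and arrows $1\leftarrow3$ and $2\leftarrow5$. For node $1$, property $(P2)$ lists
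\[
1\ci 4\mid\{3,5\},\qquad 1\ci 5\mid\{3,4\},\qquad 1\ci 2\mid\{3,4,5\}.
\]
The two statements with the fewest variables involve the same variables, so that intersection applies and gives $1\ci\{4,5\}\mid3$. Contraction with the third gives $1\ci\{2,4,5\}\mid3$, and hence $(P4)$ for node $1$. In general, as long as some statements of $(P4)$ are unsettled, one can find a group of them which is settled in this way.

\begin{proof}[Proof of Theorem \ref{thm:1}]
The four properties agree on context pairs. Fix a response $i$, and let $\varphi$ be $\pst$, $\ant$ or $\pa$ according as $m=1$, $2$ or $3$. Put
\[
p=\pa(i),\qquad r=\{j>i: j\nsim i\},\qquad t_j=\{j\}\cup\varphi(i)\cup\varphi(j)\quad\text{for } j\in r.
\]
As $p\subseteq\varphi(i)$, facts (a) and (b) give
\begin{equation}\label{eq:between}
p\cup\{j\}\subseteq t_j\subseteq p\cup r.
\end{equation}
In particular, $i\notin t_j$. For the pairs with smaller node $i$, property $(Pm)$ thus states $i\ci j\mid t_j\setminus\{j\}$ for all $j\in r$, while $(P4)$ states $i\ci j\mid p$ for all $j\in r$.

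\medskip\noindent
$(P4)\Rightarrow(Pm)$: By \eqref{eq:between} and composition, $i\ci t_j\setminus p\mid p$. Weak union gives $i\ci j\mid t_j\setminus\{j\}$.

\medskip\noindent
$(Pm)\Rightarrow(P4)$: Call a node $k$ \emph{failing} if $k\in r$ and $i\ci k\mid p$ is false. Suppose that failing nodes exist. Then one of them, $j$, satisfies
\begin{equation}\label{eq:same}
t_k=t_j\quad\text{for every failing node } k\in t_j.
\end{equation}
For $m=1,2$, take a failing $j$ with $t_j$ of least size: by (c) and $i\notin t_k$, any failing $k\in t_j$ has $t_k\subseteq t_j$, and hence $t_k=t_j$. For $m=3$, take the largest failing $j$: the other nodes of $t_j$ lie in $p$ or are larger than $j$, so that none of them is failing.

Split $t_j\setminus p$, a subset of $r$, into the set $b$ of its failing nodes and the remainder $d$. By $(Pm)$ and \eqref{eq:same}, we have $i\ci k\mid bdp\setminus\{k\}$ for all $k\in b$, and by the definition of $d$, we have $i\ci k\mid p$ for all $k\in d$. Therefore
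\[
i\ci b\mid dp\quad\text{by intersection},\qquad i\ci d\mid p\quad\text{by composition}.
\]
Contraction gives $i\ci bd\mid p$. Since $j\in b$, decomposition gives $i\ci j\mid p$, although $j$ is failing. This contradiction completes the proof.
\end{proof}

The link to the global Markov property, which requires $a\ci b\mid c$ whenever $c$ $m$-separates $a$ and $b$ in the graph, is made as in \citet{SadWer16}. It rests on the following result of \citet{SadLau14}, Section 6.2, which was not used above and which we do not reprove. For maximal ribbonless graphs, and so for regression graphs, a compositional graphoid has the global Markov property if and only if $i\ci j\mid\ant(i,j)$ for all uncoupled pairs.

\begin{coro}[\citealp{SadWer16}]
Under the assumptions of Theorem \ref{thm:1}, each of $(P1)$ to $(P4)$ is equivalent to the global Markov property with respect to $\Greg$.
\end{coro}

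\begin{proof}
The quoted condition differs from $(P2)$ only for context pairs, where it has $\ant(i,j)$ in place of $v\setminus\{i,j\}$. For $i\in v$, let $p$ be the set of its neighbours in $v$ and let $r=v\setminus(p\cup\{i\})$. Both $t_j=v\setminus\{i\}$ and $t_j=\{j\}\cup\ant(i,j)$ satisfy \eqref{eq:between}, and have $t_k\subseteq t_j$ for $k\in t_j\setminus p$. The argument above therefore shows that either list of statements for $i$ is equivalent to $i\ci j\mid p$ for all $j\in r$.
\end{proof}

\section{Discussion}

The proof of Theorem \ref{thm:1} never leaves the fixed response $i$, and it does not use the independences among context variables. One may thus choose a different one of the four properties for each response without changing the model. For $m=3$, the set $b$ is a single node, so that $(P3)$ and $(P4)$ are equivalent without intersection. Also, since $(P3)$ does not depend on the ordering, $(P1)$ and $(P4)$ hold in a compositional graphoid for all valid orderings once they hold for one. In particular, for an uncoupled pair within a response component, the parents of either node may serve as conditioning set.

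The graph enters only through \eqref{eq:between} and \eqref{eq:same}. One might hope to shorten the proof further by dropping \eqref{eq:same}, so that any conditioning sets between the parents and the past would do. This is false even for regular Gaussian distributions, all of which are compositional graphoids. Let node $1$ be a response without parents, let $2,3,4$ form a complete context graph and, with independent standard Gaussian variables $Z_1,\dots,Z_4$, let
\[
X_1=Z_1+Z_3,\qquad X_2=Z_2,\qquad X_3=Z_2+Z_3,\qquad X_4=Z_2+2Z_3+Z_4.
\]
Then $1\ci2$ and $1\ci4\mid\{2,3\}$. Moreover $1\ci3\mid4$, because the covariances satisfy $\sigma_{13}\sigma_{44}=6=\sigma_{14}\sigma_{34}$. Every missing edge thus carries an independence with a conditioning set in the stated range, and yet $(P4)$ fails, since $\sigma_{13}=1$. Some agreement among the conditioning sets of different missing edges is therefore needed, and \eqref{eq:same} is a form of it which the past, the anteriors and the joint parents have in common.

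\end{document}
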